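# UNIFORM BOUNDEDNESS OF NORMS OF CONVEX PROCESSES BY A SINGLE SEPARATION

Claude

*Autonomous unpublished manuscript*

*Henrion and Seeger proved that if closed convex processes $F_\nu:\mathbb R^n\rightrightarrows\mathbb R^m$ have a lower limit $F$ with no empty values, then the norms $\|F_\nu\|$ are eventually bounded and $\limsup_{\nu\to\infty}\|F_\nu\|\le\|F\|$. This note obtains both conclusions from one short argument, which uses only the separation of a point from a convex set and the compactness of the unit sphere of $\mathbb R^n$. No earlier result on convex processes or on set convergence is needed, and the graphs need not be closed.*

**Keywords** Convex processes; Painlevé–Kuratowski limits; Separation; Uniform boundedness.

**AMS Subject Classification** 47H04; 49J53; 52A20.

## 1. INTRODUCTION

When a multivalued map is approximated through its graph, one often needs a common bound on the size of the approximations. We consider this problem for convex processes between Euclidean spaces of positive dimension. A map $G:\mathbb R^n\rightrightarrows\mathbb R^m$ is a *convex process* if

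$$\operatorname{gr}G=\{(x,y)\mid y\in G(x)\}$$

is a convex cone containing the origin. It is *closed* if this cone is closed, and *strict* if $G(x)\ne\emptyset$ for every $x\in\mathbb R^n$. With the convention $\operatorname{dist}[0,\emptyset]=\infty$, its *norm* is

$$\|G\|=\sup_{\|x\|\le1}\operatorname{dist}[0,G(x)]=\sup_{\|x\|<1}\operatorname{dist}[0,G(x)]\in[0,\infty].\tag{1.1}$$

The two suprema agree because $G(\alpha x)=\alpha G(x)$ for $\alpha>0$.

The *lower limit* $F=\liminf_{\nu\to\infty}F_\nu$ of a sequence of convex processes is defined by

$$y\in F(x)\iff\text{there are }(x_\nu,y_\nu)\in\operatorname{gr}F_\nu\text{ with }(x_\nu,y_\nu)\to(x,y).\tag{1.2}$$

The uniform boundedness principle of Henrion and Seeger [3, Theorem 5.3] concerns closed convex processes whose lower limit $F$ is strict. It asserts that $\limsup_{\nu\to\infty}\|F_\nu\|\le\|F\|$ and that a tail of $\{\|F_\nu\|\}_{\nu\in\mathbb N}$ is bounded. The proof becomes easier if one asks for slightly more:

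$$\begin{cases}\text{is there one unit vector }u\text{ such that every }y\in F(u)\\ \text{satisfies }\ \limsup_{\nu\to\infty}\|F_\nu\|\le\|y\|\,?\end{cases}$$

The answer is yes, and strictness then serves only to supply an element of $F(u)$. Section 2 discusses earlier work. The proof is in Section 3, which can be read independently of that discussion.

## 2. WHAT IS THERE TO SIMPLIFY?

Aubin and Wets [1] extended the Banach–Steinhaus theorem to closed convex processes. That result starts from bounds on $\operatorname{dist}[0,F_\nu(x)]$ at each fixed $x$. The difficulty here is that (1.2) gives bounds only at moving points $x_\nu$. At the outset, one does not even know that $F_\nu(x)$ is nonempty.

### 2.1. The Original Proof

The argument in [3] has three stages.

1. Separation, applied to the domains, shows that $F_\nu$ is strict for large $\nu$ [3, Lemma 5.1].
2. Robinson's theorem [5], by which a strict closed convex process has finite norm, gives $\|F_\nu\|<\infty$.
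3. Points that nearly attain $\|F_\nu\|$ are selected. A reflection through these points yields an inequality with $\|F_\nu\|$ on both sides. This inequality is used once to obtain boundedness and again to obtain the constant $\|F\|$.

Our starting point is the separation in the first stage. If it is applied to the inverse image of a ball instead of the domain, it proves the whole theorem, and the other two stages disappear.

### 2.2. Derivations from General Results

We know of no later proof written for this theorem. Two short derivations can, however, be assembled from the literature, and they are the natural points of comparison.

The first uses the following property of convex sets $C_\nu\subseteq\mathbb R^n$: a compact subset of the interior of their lower limit lies in $C_\nu$ for all large $\nu$ (Rockafellar and Wets [7, Proposition 4.15]). One shows that $\|F\|<\infty$, fixes $r>\|F\|$, and takes for $C_\nu$ the inverse image under $F_\nu$ of the ball of radius $r$. One then checks that the closed unit ball is interior to the lower limit of these sets, applies the proposition, and lets $r$ decrease to $\|F\|$.

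The second uses norm duality (Borwein [2]). For a closed convex process $G$, the number $\|G\|$ is the supremum of $\|p\|$ over all pairs $(p,q)$ such that $\|q\|\le1$ and $\langle p,x\rangle\le\langle q,y\rangle$ on $\operatorname{gr}G$. One chooses nearly optimal pairs for the $F_\nu$, normalizes them, and passes to the limit.

Both derivations leave the main work to the quoted result. Compared with the first, the proof below needs no preliminary finiteness theorem and no lemma on limits of sets, and it approximates only one point of $\operatorname{gr}F$ at a time. Compared with the second, it needs no duality theorem and never produces the multiplier $q$.

The technique of separating and passing to the limit in the unit normals is classical. It is closely related to Wijsman's work on convergence of polars [8], and Lindsey [4, Lemma 3.19(2)] uses separating unit normals to prove the above property of convex sets for convergent sequences. The contribution of this note is the way the technique is applied: the radii of the balls tend to $\limsup_{\nu\to\infty}\|F_\nu\|$, finite or not, and $F$ is evaluated at the limiting normal itself.

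## 3. UNIFORM BOUNDEDNESS AS A CONSEQUENCE OF SEPARATION

We use the separation theorem in its most basic form (cf. [6, Theorem 11.3]):

> If $C\subseteq\mathbb R^n$ is nonempty and convex and $a\notin C$, then there is a unit vector $u$ such that $\langle u,x\rangle\le\langle u,a\rangle$ for all $x\in C$.

For closed $C$, one simply takes $u=(a-c)/\|a-c\|$, where $c$ is the point of $C$ nearest to $a$. This case suffices for the closed processes of [3], since the sets $C_\nu$ below are then closed.

### 3.1. The Main Result

**Theorem 3.1.** *Let $F_\nu:\mathbb R^n\rightrightarrows\mathbb R^m$ be convex processes, closed or not, with lower limit $F$. Then there is a unit vector $u\in\mathbb R^n$ such that*

$$\limsup_{\nu\to\infty}\|F_\nu\|\le\|y\|\qquad\forall y\in F(u).\tag{3.1}$$

*In particular, if $F$ is strict, then*

(a) $\limsup_{\nu\to\infty}\|F_\nu\|\le\|F\|$,

(b) *$\{\|F_\nu\|\}_{\nu\ge\nu_0}$ is bounded for some $\nu_0\in\mathbb N$.*

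*Proof.* Put $L=\limsup_{\nu\to\infty}\|F_\nu\|\in[0,\infty]$. The case $L=0$ is trivial. Otherwise, along a subsequence, choose real numbers $r_\nu\to L$ with $0<r_\nu<\|F_\nu\|$. The set

$$C_\nu=\{x\in\mathbb R^n\mid F_\nu(x)\text{ contains a vector of norm at most }r_\nu\}$$

is convex and contains $0$. By (1.1), it misses some point $a_\nu$ with $\|a_\nu\|<1$. Separation gives a unit vector $u_\nu$ such that

$$\langle u_\nu,x\rangle\le\langle u_\nu,a_\nu\rangle<1\qquad\forall x\in C_\nu.\tag{3.2}$$

Along a further subsequence, $u_\nu$ converges to a unit vector $u$.

Let $y\in F(u)$, and use (1.2) to choose $(x_\nu,y_\nu)\in\operatorname{gr}F_\nu$ converging to $(u,y)$. Along our subsequence, $t_\nu=\langle u_\nu,x_\nu\rangle$ tends to $1$, so it is eventually positive. By (3.2), the point $x_\nu/t_\nu$ is not in $C_\nu$. Since $y_\nu/t_\nu\in F_\nu(x_\nu/t_\nu)$, this forces

$$\|y_\nu\|/t_\nu>r_\nu.$$

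In the limit, $\|y\|\ge L$, which is (3.1).

It follows that $L\le\operatorname{dist}[0,F(u)]\le\|F\|$, proving (a). If $F$ is strict, then $F(u)\ne\emptyset$, so $L<\infty$, proving (b). □

### 3.2. Comments on the Proof

The argument never assumes that a norm is finite. As a result, the two preliminary facts used in [3] now come out as consequences.

**Corollary 3.2.** *For convex processes from $\mathbb R^n$ to $\mathbb R^m$, the following hold:*

(a) *if $\liminf_{\nu\to\infty}F_\nu$ is strict, then so is $F_\nu$ for all large $\nu$;*

(b) *if $G$ is strict, then $\|G\|<\infty$.*

*Proof.* A convex process of finite norm is strict, so (a) follows from Theorem 3.1(b). For (b), apply the theorem to the constant sequence $F_\nu=G$. Its lower limit is strict because the graph of that limit contains $\operatorname{gr}G$. □

The next example shows why the proof follows the normals $u_\nu$ rather than the points $a_\nu$.

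**Example 3.3.** For every $\nu\ge2$, define $F_\nu:\mathbb R^2\rightrightarrows\mathbb R$ by

$$F_\nu(\xi_1,\xi_2)=\begin{cases}\{0\}&\text{if }\xi_2\le0,\\ \emptyset&\text{if }\xi_2>0.\end{cases}$$

Then $F=F_\nu$ and $\|F_\nu\|=\infty$. The points $a_\nu=(1/2,1/\nu)$ attain the supremum in (1.1), yet $F$ takes the value $\{0\}$ at their limit. Thus a limit of maximizers can fail to detect infinite norms. By contrast, $C_\nu$ is the lower half-plane, so $u_\nu=u=(0,1)$ and $F(u)=\emptyset$, as (3.1) requires.

**Remark 3.4.** Convexity of the graphs was used only to make the sets $C_\nu$ convex, and compactness was used only in $\mathbb R^n$. The same proof therefore applies to maps $F_\nu:\mathbb R^n\rightrightarrows Y$, with $Y$ any real normed space, provided that each graph is a cone containing the origin and each set

$$\{x\in\mathbb R^n\mid F_\nu(x)\text{ meets the closed unit ball of }Y\}$$

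is convex. This convexity assumption cannot simply be omitted [3, Example 3.3], nor can $\mathbb R^n$ be replaced by an arbitrary Hilbert space [3, Section 5.4].
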